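\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\algname}{\textsc{rescaledexp}}

\title{A Short Regret Analysis for Unconstrained Domains and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Cutkosky and Boahen's regret bound for \algname, an online convex optimization algorithm that needs no bound on the comparator or on the gradients. The original proof reduces to one dimension with Lagrange multipliers, passes through five auxiliary lemmas, and checks two inequalities numerically. We replace these steps with a single inequality for one round, whose main ingredient is Jensen's inequality on two points. The algorithm is unchanged and the bound becomes stronger: the constants shrink, the logarithmic cost of restarting disappears from the worst-case rate, and the exponent of the penalty term is linear instead of quadratic in the largest jump of the gradient norms.
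\end{abstract}

\section{Online Convex Optimization}

In Online Convex Optimization (OCO) \cite{zinkevich}, a learner commits on each round $t=1,\dots,T$ to a point $w_t\in W$ and is then charged $\ell_t(w_t)$ for a convex function $\ell_t$ of an adversary's choosing. Here $W$ is an entire real inner-product space. We need three definitions:
\begin{description}
\item[Regret:] The regret against a comparator $u\in W$ is $R_T(u)=\sum_{t=1}^T(\ell_t(w_t)-\ell_t(u))$.
\item[Subgradient:] After playing, the learner sees a vector $g_t\in W$ such that $\ell_t(w)\ge \ell_t(w_t)+g_t\cdot(w-w_t)$ for every $w$.
\item[Jump Ratio:] With $\Lm=\max_t\|g_t\|$ and $L(t)=\max_{t'<t}\|g_{t'}\|$, the jump ratio is $\rho=\max_{2\le t\le T}\|g_t\|/L(t)$, or $0$ if $T=1$.
\end{description}
The subgradient inequality gives
\begin{equation}\label{eqn:linear}
R_T(u)\le \sum_{t=1}^T g_t\cdot(w_t-u),
\end{equation}
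and it is this sum that we bound. Following \cite{cb16}, we discard any initial rounds with $g_t=0$, so that $g_1\neq 0$. We write $g_{1:t}=\sum_{i\le t}g_i$ and $\|g\|^2_{1:t}=\sum_{i\le t}\|g_i\|^2$, and we read $0/0$ and $0\log 0$ as $0$.

Regret of order $\|u\|\Lm\sqrt T$, up to logarithms, is available to a learner who is told either $\|u\|$ \cite{adagrad} or $\Lm$ \cite{streeter,mo14}. Cutkosky and Boahen \cite{cb16} studied a learner who is told neither. They showed that an exponential penalty is then the price of nearly linear dependence on $\|u\|$. Their main theorem \cite[Theorem 2]{cb16} says that their algorithm \algname\ has regret of order $(\|u\|\log\|u\|+2)\Lm\sqrt T+\Lm\exp(\min[8\rho^2,\sqrt{T/2}])$, times a logarithmic number of restarts. The proof begins with the general regret bound for Follow-the-Regularized-Leader (FTRL) and uses Lagrange multipliers to find the worst direction for $g_t$. Five lemmas then control the step $w_t-w_{t+1}$, with separate arguments for small and large $\|w_t\|$. The central lemma ends with two numerical checks, one of them by graphing.

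Later work gave more systematic analyses of related algorithms. The closest is that of \textsc{FreeRex} \cite{cb17}, which rescales the same regularizer and already achieves an exponent linear in $\rho$. It rests on the FTRL bound, a generalization of strong convexity, and a criterion for radial functions to have that property. Jacobsen and Cutkosky \cite{jc22} use a mirror descent bound and a stability lemma with a condition on third derivatives. Kempka, Kot{\l}owski and Warmuth \cite{kempka} use a one-dimensional potential of the same shape as ours, and Mhammedi and Koolen \cite{mk20} use a different exponential potential in $\R^d$. The one-round estimates in \cite{jc22,kempka,mk20} need a bound on $\|g_t\|$ before $w_t$ is played. Gradient clipping \cite{cutkosky19} supplies such a bound, but leaves a term $\Lm\max_t\|w_t\|$ that is not controlled by $\rho$. We know of no earlier proof of the theorem for \algname\ other than the original.

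In this paper we prove that theorem from scratch, by an argument that never compares $w_t$ with $w_{t+1}$. It needs no FTRL bound, no form of strong convexity, and no search for a worst direction. We first recall the lower bound (Section \ref{sec:lower}). We then state the algorithm and a strengthened form of the theorem, and deduce it from a lemma about a single epoch (Section \ref{sec:alg}). Appendix \ref{sec:proof} contains the whole proof of that lemma.

Several ingredients are borrowed. The division into epochs, and the idea that a falling learning rate pays for each round's error, come from \cite{cb16}. Bounding the learner's loss by a potential and introducing $u$ at the end is the reward--regret duality of \cite{streeter,mo14}. The inequality $1+v\ge e^{v-v^2}$ is familiar from \cite{prod,co18}, and Jensen's inequality is a standard way to handle changing learning rates in exponential weights \cite{plg}. Our contribution is the particular use of Jensen's inequality in (\ref{eqn:jensen}) and the short one-round estimate that it yields.

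\section{The Lower Bound}\label{sec:lower}

The following result explains why the regret bound has an exponential term. Both the result and the adversary are from \cite[Theorem 1]{cb16}; we only condense the calculation. Nothing later depends on it.

\begin{theorem}[Cutkosky and Boahen]\label{thm:lower}
Fix $c,k,\epsilon>0$. For all sufficiently large $T$, an adversary playing linear losses on $\R$ with $\rho\le 2T$ can ensure that some $u\in\R$ satisfies
\[
R_T(u)\ge (k+c|u|\log|u|)\Lm\sqrt T\log(\Lm+1)+k\Lm\exp\big((2T)^{1/2-\epsilon}\big).
\]
\end{theorem}
\begin{proof}
Let $U=\exp(\sqrt T/(4c))$. The adversary answers the first $w_t\ge U/2$ with $g_t=2T$. It plays $-1$ before that round and $0$ after it. If such a round occurs, take $u=0$. Otherwise $\Lm=1$, and we take $u=U$. Either way $R_T(u)\ge TU/2$, and the term containing $c$ is at most $TU/4$. Since $\Lm\le 2T$, the terms containing $k$ are $o(U)$ as $T\to\infty$.
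\end{proof}

\section{\algname}\label{sec:alg}

\algname\ is built on a base learner that takes a guess $L>0$ for the size of the gradients. Starting from $M_0=0$ and $w_1=0$, the base learner sets
\begin{equation}\label{eqn:base}
\begin{gathered}
M_t=\max\left(M_{t-1},\ L\|g_{1:t}\|-\|g\|^2_{1:t}\right),\qquad a_t=2\sqrt{M_t+\|g\|^2_{1:t}},\\
w_{t+1}=-\frac{g_{1:t}}{\|g_{1:t}\|}\left[\exp\left(\frac{\|g_{1:t}\|}{a_t}\right)-1\right].
\end{gathered}
\end{equation}
In the notation of \cite{cb16}, $L=1/p$ and $a_t=1/\eta_t$, with their choice $k=\sqrt2$. The update was derived there as FTRL with regularizers $a_t\psi$, where
\[
\psi(u)=(\|u\|+1)\log(\|u\|+1)-\|u\|.
\]
The first guess is $L_1=\|g_1\|$. When a gradient's norm exceeds twice the current guess, that norm becomes the new guess and the base learner starts afresh on the next round. Each run of the base learner is called an \emph{epoch}. Algorithm \ref{alg:main} gives the details, and $M_{\max}$ denotes the largest value taken by its variable $M$.\footnote{The pseudo-code in \cite{cb16} overwrites $M_t$ with $0$ at a restart. Counting the overwritten values does not change $M_{\max}$: if $\|g_t\|>2L$ in (\ref{eqn:base}), then $L\|g_{1:t}\|-\|g\|^2_{1:t}$ decreases on round $t$, so $M_t=M_{t-1}$.}

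\begin{algorithm}[ht]
\caption{\algname\ (Cutkosky and Boahen \cite{cb16})}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $G,Q,M,w_1\gets 0$. When $g_1$ arrives, set $L_1\gets\|g_1\|$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Output $w_t$ and observe $g_t$.
\STATE $G\gets G+g_t$;\quad $Q\gets Q+\|g_t\|^2$;\quad $M\gets\max(M,\ L_t\|G\|-Q)$
\IF{$\|g_t\|>2L_t$}
\STATE $L_{t+1}\gets\|g_t\|$;\quad $G,Q,M,w_{t+1}\gets0$\quad // round $t$ ends its epoch
\ELSE
\STATE $L_{t+1}\gets L_t$;\quad $w_{t+1}\gets-\frac{G}{\|G\|}\left[\exp\left(\frac{\|G\|}{2\sqrt{M+Q}}\right)-1\right]$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $W$ be a real inner-product space, let each $\ell_t$ have a subgradient $g_t\in W$ at $w_t$, and put $N=\log_2(\Lm/L_1)+1$. For every $u\in W$, \algname\ satisfies
\begin{equation}\label{eqn:new}
\begin{aligned}
R_T(u)&\le(2\psi(u)+14)\min\left[N\sqrt{M_{\max}+\|g\|^2_{1:T}},\ 5\Lm\sqrt T\right]\\
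&\qquad+2\Lm\exp\left(\min\left[\rho,\tfrac12\sqrt T\right]\right).
\end{aligned}
\end{equation}
In particular, both bounds of \cite[Theorem 2]{cb16} hold:
\begin{align}
R_T(u)&\le(2\psi(u)+96)N\sqrt{M_{\max}+\|g\|^2_{1:T}}+8\Lm N\min\left[e^{8\rho^2},e^{\sqrt{T/2}}\right],\label{eqn:old}\\
R_T(u)&\le O\left(\Lm N\left[(\|u\|\log\|u\|+2)\sqrt T+e^{8\rho^2}\right]\right).\label{eqn:oldO}
\end{align}
\end{theorem}

The exponential term in (\ref{eqn:new}) is close to the true behavior of the algorithm. On $\R$, play the linear losses $g_t=-1$ for $n$ rounds and then $g_{n+1}=8\sqrt n$, so that $\rho=\Lm=8\sqrt n$. Then $w_{t+1}=e^{\sqrt t/2}-1$ for $t\le n$, and the first $n$ rounds gain at most $\int_0^n e^{\sqrt v/2}\,dv\le4\sqrt n\,w_{n+1}$. Hence
\[
R_{n+1}(0)\ge\tfrac12\Lm\left(e^{\sqrt n/2}-1\right)=\tfrac12\Lm\left(e^{\rho/16}-1\right).
\]
So the coefficient of $\sqrt T$ in the exponent cannot be lowered, and $\rho$ cannot be replaced by $o(\rho)$.

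Theorem \ref{thm:main} follows from a bound for the base learner, proved in Appendix \ref{sec:proof}. This bound places no restriction on the gradients: each one that exceeds $2L$ contributes its own penalty.

\begin{lemma}\label{thm:epoch}
For every $L>0$ and all $g_1,\dots,g_T,u\in W$, the iterates (\ref{eqn:base}) satisfy
\[
\sum_{t=1}^Tg_t\cdot(w_t-u)\le(2\psi(u)+14)\sqrt{M_T+\|g\|^2_{1:T}}+\sum_{t=1}^TE_t,
\]
where $E_t=\|g_t\|\exp\left(\min\left[\frac{\|g_t\|}{2L},\frac12\sqrt T\right]\right)$ if $\|g_t\|>2L$, and $E_t=0$ otherwise.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H_1,\dots,H_r$ be the norms of the gradients that trigger restarts, in order. Since $H_1>2L_1$ and $H_{j+1}>2H_j$, we have $r+1\le N$ and $\sum_{j\le r}H_j\le2\Lm$. There are $r+1$ epochs, the last possibly empty. Apply Lemma \ref{thm:epoch} to each, and let $S_j$ be the square root in the bound for epoch $j$.

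Only the restart rounds carry a penalty. For $t'<t$ we have $\|g_{t'}\|\le2L_{t'+1}\le2L_t$. Thus $L(t)\le2L_t$, and $\|g_t\|/(2L_t)\le\rho$ at every restart. Adding over epochs and using (\ref{eqn:linear}),
\[
R_T(u)\le(2\psi(u)+14)\sum_{j=1}^{r+1}S_j+2\Lm\exp\left(\min\left[\rho,\tfrac12\sqrt T\right]\right).
\]
Each $S_j$ is at most $\sqrt{M_{\max}+\|g\|^2_{1:T}}$. Also, setting $H_{r+1}=\Lm$, the guess and all gradient norms in epoch $j$ are at most $H_j$. Both summands of $S_j^2$ are therefore at most $TH_j^2$, and $\sum_jS_j\le3\Lm\sqrt{2T}\le5\Lm\sqrt T$. This proves (\ref{eqn:new}).

Finally, $\rho\le8\rho^2+1$ and $2e\le8$ give (\ref{eqn:old}). These two facts and $\psi(u)\le\|u\|\log(\|u\|+1)\le\|u\|\log\|u\|+1$ give (\ref{eqn:oldO}), even without the factor $N$.
\end{proof}

\section{Conclusions}

We have derived the regret bound of \algname\ from one inequality about a single round, proved directly in any inner-product space. The proof also separates the roles of the two parts of the learning rate. The sum of squared gradient norms pays for every round with $\|g_t\|\le a_{t-1}/2$, however large $w_t$ is and however wrong the guess $L$ is. The term $M_t$ is needed only on the other rounds, where it keeps $\|w_t\|$ below $\exp(\|g_t\|/(2L))$. We have not optimized constants; in particular, we only locate the best coefficient of $\rho$ in the exponent between $1/16$ and $1$.

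\appendix

\section{Proof of Lemma \ref{thm:epoch}}\label{sec:proof}

Set $a_0=0$ and define
\[
x_t=\frac{\|g_{1:t}\|}{a_t},\qquad \Phi_t=a_te^{x_t}-\|g_{1:t}\|,
\]
so that $\Phi_0=0$ and $\|w_{t+1}\|=e^{x_t}-1$. We use three properties of $a_t$:
\begin{equation}\label{eqn:facts}
a_t^2\ge a_{t-1}^2+4\|g_t\|^2,\qquad x_t\le\frac{a_t}{4L},\qquad x_t\le\tfrac12\sqrt T.
\end{equation}
They follow, in order, from $M_t\ge M_{t-1}$, from $M_t+\|g\|^2_{1:t}\ge L\|g_{1:t}\|$, and from the Cauchy--Schwarz bound $\|g_{1:t}\|^2\le T\|g\|^2_{1:t}$. We also need
\begin{equation}\label{eqn:prod}
1+v\ge e^{v-v^2}\qquad\text{for }v\ge-\tfrac12,
\end{equation}
which holds because the derivative $v(1+2v)/(1+v)$ of $\log(1+v)-v+v^2$ has the sign of $v$ for $v>-\frac12$.

\subsection{One round}

The function $(a,y)\mapsto ae^{y/a}$ is convex and homogeneous, hence subadditive. So when $a_t$ grows by $\Delta$, the potential can absorb an error of size $O(\Delta)$ in $\|g_{1:t}\|$ at a cost of $O(\Delta)$, regardless of the size of $w_t$. The next lemma applies this observation.

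\begin{lemma}\label{thm:step}
On every round, $g_t\cdot w_t+\Phi_t-\Phi_{t-1}\le8(a_t-a_{t-1})+E_t$.
\end{lemma}
\begin{proof}
If $g_t=0$, both sides vanish. Otherwise write $g=g_t$, $G=g_{1:t-1}$, $a=a_{t-1}$, $x=x_{t-1}$, and
\[
\Delta=a_t-a>0,\qquad s=\|G+g\|-\|G\|.
\]
Then $|s|\le\|g\|$, and the quantity to be bounded is
\[
\delta=(g\cdot w_t-s)+a_te^{x_t}-ae^x.
\]
For any real $z$, the number $x_t=\frac{ax+s}{a+\Delta}$ is the average of $x+z$ and $\frac{s-az}{\Delta}$ with weights proportional to $a$ and $\Delta$. By Jensen's inequality,
\begin{equation}\label{eqn:jensen}
a_te^{x_t}-ae^{x+z}\le\Delta\exp\left(\frac{s-az}{\Delta}\right).
\end{equation}

\noindent{\bf Case 1: $\|g\|\le a/2$.}
Put $h=\|g\|/a$ and $\sigma=s/a$, so that $|\sigma|\le h\le\frac12$. Since $(1+\frac32h^2)^2\le1+4h^2$, (\ref{eqn:facts}) gives $\Delta\ge\frac32ah^2$.

Expanding $\|G+g\|^2=(\|G\|+s)^2$ and dropping $s^2$ gives $-g\cdot G\le\frac12\|g\|^2-\|G\|s$. Now $w_t=-\lambda G$ with $\lambda=(e^x-1)/\|G\|$, and $0\le\lambda\le e^x/a$ because $e^x-1\le xe^x$. (If $G=0$, then $x=\lambda=0$.) Therefore
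\[
g\cdot w_t-s\le\frac{e^x\|g\|^2}{2a}-(e^x-1)s-s=-ae^x\left(\sigma-\tfrac12h^2\right).
\]
Using $1+\sigma\ge\frac12$ and then (\ref{eqn:prod}),
\[
1+\sigma-\tfrac12h^2\ge(1+\sigma)(1-h^2)\ge e^{\sigma-\sigma^2-h^2-h^4}\ge e^{\sigma-3h^2}.
\]
The last two displays and (\ref{eqn:jensen}) with $z=\sigma-3h^2$ give
\[
\delta\le a_te^{x_t}-ae^{x+\sigma-3h^2}\le\Delta\exp\left(\frac{3ah^2}{\Delta}\right)\le e^2\Delta\le8\Delta.
\]

\noindent{\bf Case 2: $\|g\|>a/2$.}
This case includes $a=0$. Since $(a+\frac34\|g\|)^2\le a^2+4\|g\|^2$, (\ref{eqn:facts}) gives $\Delta\ge\frac34\|g\|$. We have $g\cdot w_t-s\le\|g\|(\|w_t\|+1)=\|g\|e^x$, so (\ref{eqn:jensen}) with $z=0$ gives
\[
\delta\le\|g\|e^x+\Delta e^{4/3}\le\|g\|e^x+4\Delta.
\]
By (\ref{eqn:facts}) and $a<2\|g\|$, we have $x\le\min\left[\frac{\|g\|}{2L},\frac12\sqrt T\right]$. If $\|g\|>2L$, this says that $\|g\|e^x\le E_t$. Otherwise $x\le1$, and $\|g\|e^x\le\frac43e\Delta\le4\Delta$.
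\end{proof}

\subsection{Summing over rounds}

\begin{proof}[Proof of Lemma \ref{thm:epoch}]
Let $m=\|u\|+1$. Sum Lemma \ref{thm:step} over $t$ and add $-g_{1:T}\cdot u\le\|u\|a_Tx_T$. Since $\Phi_T=a_T(e^{x_T}-x_T)$, we get
\[
\sum_{t=1}^Tg_t\cdot(w_t-u)\le a_T\left(8+mx_T-e^{x_T}\right)+\sum_{t=1}^TE_t.
\]
The function $x\mapsto mx-e^x$ is largest at $x=\log m$, where it equals $m\log m-m=\psi(u)-1$. The first term on the right is therefore at most $(\psi(u)+7)a_T=(2\psi(u)+14)\sqrt{M_T+\|g\|^2_{1:T}}$.
\end{proof}

\end{document}
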